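# When can the information in a sparse categorical feature be estimated?

Claude

*Autonomous unpublished manuscript*

### Minimax rates for every profile of level sizes and every number of classes

## Abstract

A high-cardinality categorical feature shows most of its levels a few times and some of them very often. We ask how accurately such data determine the conditional entropy of a target with $K$ classes, and hence the mutual information. When the conditionals of the levels come from a common unknown prior and $F_n$ levels are seen $n$ times, the minimax error is

$$\sup_{t\ge1}\ \frac{\log(1+K/t)}{\sqrt{1+\sum_{n\ge\sqrt t}F_n\min\{1,Ke^{-t/n}\}}}$$

up to universal constants, for every $K$ and every profile $(F_n)$. The case $K=2$ settles a problem left open by Hernández (2026). An explicit estimator attains the rate and gives finite-sample confidence intervals of optimal order. For a binary target and power-law level sizes, the information is estimable at the parametric rate exactly when the tail index is at most two. With many classes, no number of levels can make up for level sizes below $\sqrt K$. We also determine the rate when exchangeability holds only within arbitrary groups of levels. Finally, when the level sizes can be chosen, even sequentially, error $\varepsilon$ requires $\Theta(K/(\varepsilon^2\log K))$ rows, however many levels the feature has.

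## 1 Introduction

The mutual information $I(X;Y)=H(Y)-H(Y\mid X)$ measures how much a feature could reduce the log-loss of a predictor. When $X$ has very many levels, the difficult term is $H(Y\mid X)$. It averages the entropies of conditionals $q_x$, most of which are observed once or twice.

Hernández and Samengo (2019) pool the levels by treating the $q_x$ as draws from one prior. Hernández (2026) found a limit to this pooling. For a binary target and levels seen at most $L$ times, even infinitely many levels leave the information in an interval of worst-case half-width about $0.22/L^2$ nats. That floor depends only on the largest level, so it says little about a feature with a million singletons and a few huge levels. The finite-sample minimax rate in terms of the whole profile was left open there. We take up three questions.

- (a) Given the level sizes, what is the smallest worst-case error of any estimator?
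- (b) How much of that accuracy is owed to the common prior?
- (c) If the level sizes can be chosen, how many rows are needed?

**One curve determines the rate.** Class probabilities below $1/t$ can hide about $\log(1+K/t)$ nats of entropy. A level seen $n$ times counts as one full observation of that scale when $t\le n\log K$. Its worth decays exponentially beyond this point, and is exactly zero once $t>n^2$. Adding up the levels gives an effective sample size $M(t)$ for each scale. Our answer to (a) is that the minimax error is the error at the single worst scale (Theorem 1). With $F$ seen levels, some consequences are as follows.

| Level sizes | Order of the minimax error for $H(Y\mid X)$ |
|---|---|
| all equal to $n$ | $\dfrac{\log K}{\sqrt F}+\log\Big(1+\dfrac{K}{n\min\{n,\log KF\}}\Big)$ |
| all equal to $L$, with $F\to\infty$ | $\log(1+K/L^2)$ |
| power law of index $\gamma$, largest size $L\ge K/\log K$ | $\big(K/(L\log K)\big)^{\min\{\gamma,2\}/2}$ |
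| best choice for $N\gtrsim K/\log K$ rows | $\sqrt{K/(N\log K)}$ |

For $K=2$ and $\gamma\le2$ the third line is $F^{-1/2}$. This is the order one would get by observing every $q_x$ exactly, although a fixed fraction of the levels are singletons.

**What is and is not new.** Moment matching for lower bounds and unbiased estimation of polynomial approximations for upper bounds are the method of Wu and Yang (2016) and Jiao et al. (2015). Estimating the terms of a telescoping sum from samples of different cost is the idea of multilevel Monte Carlo (Giles, 2008). The formula is new, as are two constructions behind it. One is a pair of stick-breaking priors that is hard to distinguish at all level sizes at once. The other is a decomposition of the entropy into pieces localised at separate scales, so that their errors do not accumulate.

**Contributions.** (1) The minimax rate and the optimal order of confidence intervals, for every profile and every $K$ (Theorem 1). (2) The same accuracy for the realised conditional entropy of the feature (Proposition 3). (3) The minimax rate under any partition of the levels into exchangeable groups (Theorem 2). (4) The optimal number of rows over all sequential designs (Theorem 3).

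**Scope and organisation.** The paper is theoretical. Section 2 reviews related work and Section 3 fixes the model. Sections 4, 5 and 6 answer (a), (b) and (c), and Section 7 discusses use and limitations.

## 2 Related work

**Entropy on large alphabets.** The entropy of one law on $K$ points can be estimated from order $K/\log K$ draws (Valiant and Valiant, 2011). Wu and Yang (2016) and Jiao et al. (2015) show that, for a universal $C_0$ and $m\ge C_0K/\log K$ draws, the minimax root mean square error has order

$$\frac{K}{m\log K}+\frac{\log K}{\sqrt m}.\tag{1}$$

Applied to the pair $(X,Y)$, these results need a sample nearly proportional to the number of levels. Our rates do not involve that number. A degree threshold of order $\sqrt K$ for approximating entropy also appears, up to logarithms, in quantum query complexity (Bun et al., 2018).

**Learning populations of parameters.** Tian et al. (2017) and Vinayak et al. (2019) estimate a binomial mixing law in Wasserstein distance when all units have the same number of trials. The change of regime at $n\asymp\log F$ in the first line of the table is the analogue of theirs. Vinayak et al. also bound Bernstein coefficients by $e^{d^2/n}$ times polynomial factors, which we must avoid to obtain universal constants. Lee and Kennedy (2026) give minimax rates for smooth mixing densities.

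**Linear functionals and nested expectations.** Over a convex model, the minimax risk of a linear functional is generally equivalent to a modulus of continuity (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). That theory leaves the modulus to be computed, and Theorem 1 computes it for this problem. The duality step in Theorem 2 follows the same line of thought. Goda et al. (2020) use multilevel sampling for expected information gain when the likelihood can be evaluated. Here only labels are observed.

## 3 Setup

**Levels and conditionals.** There are $F$ seen levels. Level $x$ has size $n_x\ge1$ and a conditional $q_x$ in the simplex on $K\ge2$ classes. Given the conditionals, the class counts $(k_{xy})_{y\le K}\sim\mathrm{Mult}(n_x,q_x)$ are independent across levels. We condition on the sizes throughout, and write $F_n=\#\{x:n_x=n\}$ and $N=\sum_xn_x$.

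**Assumption 1 (Exchangeable conditionals).** The $q_x$ are i.i.d. from an unknown prior $\pi$, on which nothing is assumed.

**Estimands and risk.** Let $H(q)=-\sum_yq_y\log q_y$, in nats, and let $h$ be the binary entropy. As in Hernández (2026), the estimands are

$$\mathcal H=\mathbb E_\pi H(q),\qquad I=H(\mathbb E_\pi q)-\mathcal H .$$

Their minimax root mean square errors over all priors are $R_{\mathcal H}$ and $R_I$. The constants $c$, $C$ and those hidden in $\lesssim$, $\asymp$ are universal unless we say otherwise.

**Scales.** Define

$$a(t)=\log\Big(1+\frac Kt\Big),\qquad w(n,t)=\mathbf 1\{n^2\ge t\}\min\{1,Ke^{-t/n}\},\qquad M(t)=\sum_nF_n\,w(n,t),$$

and, for $\delta>0$,

$$\rho(\delta)=\sup_{t\ge1}\ a(t)\min\Big\{1,\frac{\delta}{\sqrt{M(t)}}\Big\}.$$

The minimum is $1$ when $M(t)=0$. The weight $w$ is nondecreasing in $n$ and nonincreasing in $t$. We repeatedly use the elementary bounds

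$$a(\lambda t)\ge \frac{a(t)}\lambda\ \ (\lambda\ge1),\qquad a(\sqrt K)\ge\frac{a(1)}2,\qquad a(t)^2\le \frac Kt,\qquad \rho(1)\ge\frac{a(1)}{\sqrt F}.\tag{2}$$

By the second bound, restricting the supremum to $t\ge\sqrt K$ changes $\rho$ by a factor of at most two.

## 4 The rate under exchangeability

Assumption 1 holds in this section. All proofs are collected in Appendix A.

### 4.1 The main result

**Theorem 1 (Minimax rate for every profile).** For every $K\ge2$ and every profile $(F_n)$:

1. $\displaystyle R_{\mathcal H}\asymp\rho(1)\asymp\sup_{t\ge1}\frac{a(t)}{\sqrt{1+M(t)}}$.
2. For $\alpha\le0.1$, the shortest fixed-length interval that covers $\mathcal H$ with probability at least $1-\alpha$ under every prior has length of order $\rho\big(\sqrt{\log(1/\alpha)}\big)$.
3. If $F\ge C_0K/\log K$, then $R_I\asymp\rho(1)+K/(F\log K)$. For $K=2$, parts 1 and 2 hold for $I$ with no condition on $F$.

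The extra term in part 3 is the cost of estimating $H(Y)$. The next two subsections give the two halves of the proof.

### 4.2 Priors that are hard at every level size

**Lemma 1 (Matched moments).** Suppose two laws on $[0,1]$ share their first $d$ moments. Their mixtures of $\mathrm{Bin}(n,\cdot)$ coincide for $n\le d$, and are within $3e^{-d^2/(2n)}$ in total variation for every $n$.

**Lemma 2 (Small mean, large entropy gap).** Let $d\ge1$ be an integer, $A\ge e^6$ and $\eta=1/(4d^2A)$. There are laws $\mu_0,\mu_1$ on $[0,1]$ with mean $\eta$ and the same first $d$ moments such that $\mathbb E_{\mu_1}h-\mathbb E_{\mu_0}h\ge\frac\eta6\log A$.

Independent coordinates drawn from these laws would not sum to one, and normalising them would spoil the exact match of moments. We use them instead as the fractions of a stick-breaking scheme, in the sense of Connor and Mosimann (1969). This keeps the match exact and gives the expected entropy in closed form.

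**Proposition 1 (Hard pairs).**

1. For every $t\ge1$ there are priors $\nu_0,\nu_1$ with the same mean and $\mathbb E_{\nu_1}H-\mathbb E_{\nu_0}H\ge c\,a(t)$. For every $n$, the laws they give to a level of size $n$ are within $3w(n,t)$ in total variation.
2. For every $\delta>0$ there are priors $\pi_+,\pi_-$ with the same mean and $\mathbb E_{\pi_+}H-\mathbb E_{\pi_-}H\ge c\,\rho(\delta)$. The KL divergence between the laws they give to the whole data set is at most $\delta^2/4$.

### 4.3 An estimator that works scale by scale

From now on $D$ ranges over $2,4,8,\dots$, and whenever $D$ appears we write

$$t=D^2,\qquad K_t=\min\{K,t\},\qquad t'=108\,t\,\big(1+\log(K/K_t)\big).$$

For $v\in[0,1]$ put $\bar v=v+1/K$ and $\beta_D(v)=\min\{D\sqrt v,\,1/(D\sqrt v)\}$. The bump $\beta_D$ peaks at $v=1/t$, and $\sum_D\beta_D(v)\le4$.

**Lemma 3 (Localised decomposition).** There are an explicit number $c_K$ and explicit polynomials $f_D$ of degree at most $D$ with $-v\log v=c_Kv+\sum_Df_D(v)$ on $[0,1]$. For all $v\in[0,1]$ and $\xi\in\mathbb C$,

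$$|f_D(v)|\le C\,a(t)\,\bar v\,\beta_D(v),\tag{3}$$

$$\big|f_D\big(v+\sqrt{v(1-v)}\,\xi\big)\big|\le C\,a(t)\sqrt{\bar v/K_t}\;\beta_D(v)\,e^{3D|\xi|}.\tag{4}$$

The complex bound controls variances. For $f(v)=\sum_{j\le n}b_jv^j$ let $U_nf(k)=\sum_jb_j(k)_j/(n)_j$, where $(k)_j$ is the falling factorial. This is the unique unbiased estimator of $f(v)$ from $k\sim\mathrm{Bin}(n,v)$.

**Lemma 4 (Variance of unbiased polynomials).** Let $f$ be a real polynomial of degree at most $n$ and let $(k_y)\sim\mathrm{Mult}(n,q)$. Let $\xi$ be a circular complex Gaussian with $\mathbb E|\xi|^2=6/n$, and $z_y=q_y+\sqrt{q_y(1-q_y)}\,\xi$. Then

$$\mathrm{Var}\sum_yU_nf(k_y)\le\sum_y\mathbb E|f(z_y)-f(q_y)|^2\le\sum_y\mathbb E|f(z_y)|^2.$$

Fix a target standard deviation $s\ge0$ and keep the finite set of scales $\mathcal D=\{D:a(t')\le2s\sqrt{M(t')}\}$. Each kept piece is estimated from the levels that are large enough to see it:

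$$\hat{\mathcal H}_s=c_K+\sum_{D\in\mathcal D}\ \sum_x\frac{w(n_x,t')}{M(t')}\sum_yU_{n_x}f_D(k_{xy}).\tag{5}$$

Terms of zero weight are omitted. A positive weight implies $n_x\ge D$, so the remaining terms are well defined.

**Proposition 2 (Bias and variance).** Let $b(s)=\sup_{t\ge1}\big(a(t)-s\sqrt{M(t)}\big)_+$. Under every prior,

$$|\mathbb E\hat{\mathcal H}_s-\mathcal H|\le C\,b(s),\qquad \mathrm{Var}\,\hat{\mathcal H}_s\le Cs^2.$$

Moreover $b(\rho(\delta)/\delta)\le\rho(\delta)$ for every $\delta>0$.

The choice $s=\rho(1)$, which depends only on $K$ and the level sizes, attains the rate of Theorem 1.

### 4.4 Equal sizes and heavy tails

**Corollary 1 (Equal sizes).** If all $F$ levels have size $n$, then

$$R_{\mathcal H}\asymp\frac{\log K}{\sqrt F}+\log\Big(1+\frac K{n\min\{n,\log KF\}}\Big).$$

Pooling therefore lowers the number of rows needed per level from $K/\log K$ to $K/\log(KF)$, until it reaches $\sqrt K$, where it stops. Letting $F\to\infty$ extends the $L^{-2}$ floor of Hernández (2026) to $\log(1+K/L^2)$.

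**Corollary 2 (Power laws).** Let $n_x=\lfloor(F/x)^{1/\gamma}\rfloor$ for $x=1,\dots,F$, with $\gamma>0$, and suppose $L=F^{1/\gamma}\ge K/\log K$. Then, with constants depending only on $\gamma$,

$$R_{\mathcal H}\asymp\Big(\frac{K}{L\log K}\Big)^{\min\{\gamma,2\}/2}.$$

For a binary target, $R_I\asymp F^{-1/\max\{\gamma,2\}}$. There is no logarithmic loss at the critical index $\gamma=2$.

### 4.5 The realised conditional entropy

When a few levels hold many of the rows, the realised value $\bar H=\sum_x(n_x/N)H(q_x)$ can be far from $\mathcal H$. It can be estimated just as accurately.

**Proposition 3.** If $N\ge K/\log K$, there is an estimator $\tilde H$ with $\mathbb E(\tilde H-\bar H)^2\le C\rho(1)^2$ under every prior.

If the rows are sampled with popularities $p_x$, then $\bar H$ averages $N$ i.i.d. values in $[0,\log K]$, given the conditionals. So it is within $\log K/\sqrt N$ of $\sum_xp_xH(q_x)$ in root mean square.

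## 5 Without exchangeability

Hernández (2026) reports that Assumption 1 is rejected on most real features, and gives each group of level sizes its own prior. We allow any partition of the levels into groups $g=1,\dots,G$. The conditionals are independent, and those of group $g$ have an unknown prior $\pi_g$. The estimand is $\sum_g\omega_g\mathbb E_{\pi_g}H$ for known weights $\omega_g\ge0$, such as the row shares. Let $\rho_g$ be the function $\rho$ computed from group $g$.

**Theorem 2 (Every partition).** The minimax root mean square error has order

$$\sup\Big\{\sum_g\omega_g\,\rho_g(\delta_g):\ \delta_g>0,\ \sum_g\delta_g^2\le1\Big\}.$$

The constants do not depend on the number of groups, so each level may form its own group. This gives bounds that involve no prior.

**Corollary 3 (Arbitrary conditionals).** Let $R_0$ be the minimax error for $\sum_x\omega_xH(q_x)$ over fixed unknown conditionals, and let

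$$B=\sum_x\omega_x\log\Big(1+\frac K{n_x\min\{n_x,\log KF\}}\Big).$$

For every $0<\varepsilon\le1/2$,

$$cB-\|\omega\|_2\log K\ \le\ R_0\ \le\ C\big(B/\varepsilon+F^{\varepsilon}\|\omega\|_2\log K\big).$$

For $K=2$ and row shares, $B\asymp N^{-1}\sum_nF_n/\min\{n,\log2F\}$. For a power law with $1<\gamma\le2$, the error is thus of order $F^{-1/2}$ with exchangeability and stays bounded away from zero without it.

## 6 Choosing the level sizes

Sometimes the analyst decides how often each level is observed, for instance when repeating stimuli or collecting several annotations per item. If the levels are drawn at random, Assumption 1 then holds by construction. A *sequential design* chooses at each step, from the labels seen so far, whether to draw a label from a new level or from an earlier one.

**Theorem 3 (Optimal number of rows).** There is a universal $\varepsilon_0>0$ such that the following hold for $K\ge2$ and $\varepsilon\le\varepsilon_0$.

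1. Under every sequential design with at most $N$ rows, every estimator of $\mathcal H$ or of $I$ has worst-case error at least $c\min\{1,\sqrt{K/(N\log K)}\}$.
2. A fixed design with $CK/(\varepsilon^2\log K)$ rows estimates both $\mathcal H$ and $I$ with error at most $\varepsilon$.
3. With equal level sizes, the number of rows needed to estimate $\mathcal H$ with error $\varepsilon$ has order $K\log^2K/\big(\varepsilon^3\log(K/\varepsilon)\big)$.

Adaptivity therefore gains only a constant, while unequal sizes gain a factor $\log^3K/(\varepsilon\log(K/\varepsilon))$. The optimal design has about $\varepsilon^{-2}$ levels of size $K/\log K$ and a power-law tail of index two above that size.

## 7 Discussion

**When information is hard.** Under exchangeability, the share of singletons does not decide the difficulty. What matters is whether each scale is seen by enough levels. Finer scales hide less entropy and need fewer levels, so a thin tail of large levels can suffice. That tail is also where the assumption does its work, and Theorem 2 gives the cost of weakening it.

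**A practical recipe.** Compute $a(t)/\sqrt{1+M(t)}$ from the level counts, before looking at any label. Its maximum is the order of the attainable worst-case error. The maximiser $t$ indicates which levels are in short supply, namely those of size about $\max\{\sqrt t,t/\log K\}$. If levels of different sizes may differ, repeat the calculation with Theorem 2.

**Limitations.**

- The constants are not optimised, and we have not tested (5) on data.
- The rates are worst-case over priors. Particular priors can be easier.
- Theorem 1 supplies a uniformly valid interval, but does not settle the coverage of the likelihood interval of Hernández (2026).
- Section 5 conditions on the sizes. Knowledge of the popularities could link the groups and lower the error.

## References

- Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.
- Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*.
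- Connor, R. J. and Mosimann, J. E. (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. *JASA* 64.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Goda, T., Hironaka, T. and Iwamoto, T. (2020). Multilevel Monte Carlo estimation of expected information gains. *Stoch. Anal. Appl.* 38.
- Hernández, D. G. (2026). When is simple target encoding optimal? arXiv:2611.37578.
- Hernández, D. G. and Samengo, I. (2019). Estimating the mutual information between two discrete, asymmetric variables with limited samples. *Entropy* 21.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.
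- Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

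## Appendix A. Proofs

Besides (1), we use the following classical facts. The first two are in Akhiezer (1956) and Timan (1963).

- **(F1) Markov and Bernstein.** Let $f$ be a polynomial of degree at most $d$ with $|f|\le1$ on $[0,1]$. Then $|f'|\le2d^2$ there, and $|f(z)|\le e^{d\tau}$ whenever $|z|+|1-z|\le\cosh\tau$ with $\tau\ge0$.
- **(F2) Akhiezer.** Let $\Phi$ be $2\pi$-periodic, real on $\mathbb R$, and analytic with $|\Phi|\le1$ on $|\mathrm{Im}\,\theta|<\tau$. Some trigonometric polynomial of degree less than $d$ is within $(8/\pi)e^{-d\tau}$ of $\Phi$ on $\mathbb R$.
- **(F3) Duality** (Wu and Yang, 2016, Appendix E). Let a continuous $f$ on a compact interval have best uniform approximation error $E$ at degree $d$. Then two laws on that interval share their first $d$ moments and give $f$ expectations that differ by $2E$.
- **(F4) Two points** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. So if $\mathrm{KL}\le1$, the minimax error is at least a constant times the gap between the two estimands.

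### A.1 Section 4.2

**Proof of Lemma 1.** For $\psi:\{0,\dots,n\}\to[-1,1]$ let $B_\psi(v)=\sum_k\psi(k)\binom nkv^k(1-v)^{n-k}$. The total variation is half the largest difference between the two expectations of $B_\psi$. It vanishes if $n\le d$.

The function $\Phi(\theta)=B_\psi(\sin^2(\theta/2))$ is even and entire. On $|\mathrm{Im}\,\theta|<\tau$,

$$|\Phi(\theta)|\le\big(|\sin(\theta/2)|^2+|\cos(\theta/2)|^2\big)^n=\cosh^n(\mathrm{Im}\,\theta)\le e^{n\tau^2/2}.$$

Apply (F2) with $\tau=d/n$ and take the even part of the approximant. This is a polynomial in $v$ of degree less than $d$, within $3e^{-d^2/(2n)}$ of $B_\psi$ on $[0,1]$. Its two expectations agree, which gives the bound. ∎

**Proof of Lemma 2.** Let $p$ have degree at most $d$ and be within $E$ of $\log(1/v)$ on $[\eta,1]$. The polynomial $p(v)-p(Av)-\log A$ is bounded by $2E$ on $[\eta,1/A]$ and equals $-\log A$ at zero. When that interval is mapped onto $[0,1]$, zero goes to a point with $\cosh\tau=(1+A\eta)/(1-A\eta)$, that is, $e^\tau=(2d+1)/(2d-1)$. By (F1),

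$$\log A\le2E\Big(\frac{2d+1}{2d-1}\Big)^d\le6E.$$

Since $0\le h(v)/v-\log(1/v)\le1$, the best approximation error of $h(v)/v$ on $[\eta,1]$ is at least $\frac16\log A-\frac12\ge\frac1{12}\log A$.

Let $\sigma_0,\sigma_1$ be the laws given by (F3) for this function. Following Wu and Yang (2016), set $\mu_i(dv)=(\eta/v)\sigma_i(dv)$ on $[\eta,1]$ and put the remaining mass at zero. Then $\mathbb E_{\mu_i}v^j=\eta\,\mathbb E_{\sigma_i}v^{j-1}$ for $j\ge1$, and $\mathbb E_{\mu_i}h=\eta\,\mathbb E_{\sigma_i}[h(v)/v]$. All three claims follow. ∎

**Proof of Proposition 1.** (1) Apply Lemma 2 with $d=\lceil\sqrt{2t}\rceil$ and $A=e^6(1+K/d^2)$, so that $\eta=1/(4e^6(d^2+K))$. Under $\nu_i$, draw $V_1,\dots,V_{K-1}$ i.i.d. from $\mu_i$, set $V_K=1$, and let

$$q_y=V_y\prod_{j<y}(1-V_j).$$

The mean of $q$ depends only on $\eta$. The chain rule for entropy gives

$$\mathbb E_{\nu_i}H=\mathbb E_{\mu_i}h\cdot\sum_{j=0}^{K-2}(1-\eta)^j.$$

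The sum is at least $K/4$, because $K\eta\le1/2$. With $u=K/d^2$, the entropy gap is therefore at least

$$c\,\frac u{1+u}\big(6+\log(1+u)\big)\ge\frac c2\log(1+u)\gtrsim a(t),$$

where the last step uses $d^2\le8t$ and (2).

Now reveal the class counts of a level in order. Given the earlier counts, $k_y$ is a $\mu_i$-mixture of $\mathrm{Bin}(n-\sum_{j<y}k_j,\cdot)$, since $V_y$ is independent of them. Couple the two processes step by step using Lemma 1. The total variation is zero for $n\le d$, and at most $\min\{1,3Ke^{-t/n}\}$ otherwise. This is at most $3w(n,t)$.

(2) For $0<\zeta\le1/2$ let $\pi_\pm=\frac{1\pm\zeta}2\nu_1+\frac{1\mp\zeta}2\nu_0$. These priors have the same mean and an entropy gap of at least $c\zeta a(t)$.

Let $P_0,P_1$ be the laws of a level of size $n$ under $\nu_0,\nu_1$. Put $\bar P=(P_0+P_1)/2$ and $m=(P_1-P_0)/(P_1+P_0)$. Then $P_\pm=(1\pm\zeta m)\bar P$, with $|m|\le1$ and $\mathbb E_{\bar P}|m|=\mathrm{TV}(P_0,P_1)$. Bounding KL by $\chi^2$,

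$$\mathrm{KL}(P_+\|P_-)\le\mathbb E_{\bar P}\frac{4\zeta^2m^2}{1-\zeta m}\le24\,\zeta^2w(n,t).\tag{6}$$

The divergence for the whole data set is thus at most $24\zeta^2M(t)$. Take $\zeta=\frac1{10}\min\{1,\delta/\sqrt{M(t)}\}$, at a $t$ that attains at least half the supremum defining $\rho(\delta)$. ∎

### A.2 Section 4.3

**Proof of Lemma 3.** *Construction.* Write $v=\sin^2\theta$. Then $S_d(v)=\sin^2d\theta$ is a polynomial of degree $d$, and $J_d=S_d/(d^2v)$ is one of degree $d-1$ with $J_d(0)=1$. On $[0,1]$,

$$0\le J_d\le\min\{1,1/(d^2v)\},\qquad 1-J_d\le d^2v.\tag{7}$$

The last bound is Markov's inequality applied to $2J_d-1$.

Let $e_d=1/(d(d^2-1))$ and $\bar e_D=\sum_{d\ge D}e_d=1/(2D(D-1))$. Multiplying the Fourier series $-\log\sin^2\theta=2\log2+2\sum_{j\ge1}j^{-1}\cos2j\theta$ by $\sin^2\theta$ gives

$$-v\log v=\kappa v+2\sum_{d\ge2}e_dS_d(v),\qquad\kappa=2\log2-\tfrac32.$$

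Let $D_*$ be the smallest of $2,4,8,\dots$ with $D_*^2\ge K$, so that $D_*^2\le4K$. For $D=1,2,4,\dots$ define

$$Q_D=\begin{cases}\kappa v+2v\sum_{2\le d<D_*}d^2e_d\,J_{\min\{d,D\}},&D\le D_*,\\[3pt] \kappa v+2\sum_{2\le d<D}e_dS_d+\bar e_D(1-J_D),&D>D_*.\end{cases}$$

Each $Q_D$ has degree at most $D$, and $Q_D\to-v\log v$ uniformly. Since $J_1=1$, we have $Q_1=c_Kv$ for a number $c_K$. Set $f_D=Q_D-Q_{D/2}$.

*Real bounds.* Put $r=tv$, so that $\beta_D=\min\{r^{1/2},r^{-1/2}\}$. There are three cases.

(a) If $D\le D_*$, then

$$f_D=2v\sum_{D/2<d<D_*}d^2e_d\,\big(J_{\min\{d,D\}}-J_{D/2}\big).$$

The coefficients sum to at most $C(1+\log(D_*/D))\le Ca(t)$. By (7), each difference is at most $C\min\{r,1/r\}$ in absolute value. Hence $|f_D|\le Ca(t)\min\{r^2,1\}/t$.

(b) If $D=2D_*$, then $f_D=2\sum_{D/2\le d<D}e_dS_d+\bar e_D(1-J_D)$. By (7), $|f_D|\le C\min\{r,1\}/t$.

(c) If $D>2D_*$, then, with sums over $D/2\le d<D$,

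$$\begin{aligned}f_D&=2\sum e_dS_d+\bar e_D(1-J_D)-\bar e_{D/2}(1-J_{D/2})\\&=-\sum e_d\cos2d\theta-\bar e_DJ_D+\bar e_{D/2}J_{D/2}.\end{aligned}$$

The first line is bounded by $Cr/t$. In the second, Abel summation bounds the cosine sum by $e_{D/2}/\sqrt v\le C/(t\sqrt r)$, and (7) gives the same bound for the other terms. Hence $|f_D|\le C\min\{r,r^{-1/2}\}/t$.

*Complex bounds.* For $v\in\{0,1\}$ the argument does not move, so let $0<v<1$, $z=v+\sqrt{v(1-v)}\,\xi$ and $u=D|\xi|$. By the AM–GM inequality,

$$|z|+|1-z|\le\frac{v^2+|z|^2}{2v}+\frac{(1-v)^2+|1-z|^2}{2(1-v)}=1+\frac{|\xi|^2}2\le\cosh|\xi|.$$

By (F1), a polynomial of degree $d$ is then at most $e^{d|\xi|}$ times its supremum norm at $z$.

Put $\tilde r=t|z|$. Then $|\tilde r-r|\le u\sqrt r$. This gives $\sqrt r\le\sqrt{\tilde r}+u$ always, and $\tilde r\le\sqrt r\,e^u$ when $r\le1$.

- In case (a), apply (F1) to the polynomials $f_D$ and $f_D/(tv)^2$. This gives $|f_D(z)|\le Ca(t)\min\{r,1\}e^{3u}/t$.
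- In cases (b) and (c), apply it to $f_D$ and $f_D/(tv)$. This gives $|f_D(z)|\le C\min\{\sqrt r,1\}e^{2u}/t$.
- In case (c), apply it also to $tvf_D^2$, which has degree at most $4D$ and is bounded by $C/t^2$. Then $\sqrt r\,|f_D(z)|\le(\sqrt{\tilde r}+u)|f_D(z)|\le Ce^{2u}/t$. So $|f_D(z)|\le C\beta_De^{2u}/t$.

*Conclusion.* In case (a), use $\min\{r^2,1\}/t\le v\beta_D$ and $\min\{r,1\}/t=\sqrt{v/t}\,\beta_D$. In case (b), use $t\asymp K$, $a(t)\asymp1$ and $\bar v\asymp(1+r)/t$. In case (c), use $K_t=K$, $a(t)\asymp K/t$ and $\bar v\ge1/K$. In each case the bounds above become (3) and (4). ∎

**Proof of Lemma 4.** Let $Y_1,\dots,Y_n$ be the labels and $Z_{iy}=\mathbf 1\{Y_i=y\}-q_y$. The Hoeffding decomposition reads

$$U_nf(k_y)=\sum_{A\subseteq\{1,\dots,n\}}\frac{f^{(|A|)}(q_y)}{(n)_{|A|}}\prod_{i\in A}Z_{iy}.$$

To check it, note that the right side is a function of $k_y$ whose expectation under any $\mathrm{Bin}(n,v)$ is the Taylor expansion of $f(v)$ around $q_y$.

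Terms with different $A$ are uncorrelated. With $\Sigma=\mathrm{diag}(q)-qq^\top$, the variance is therefore

$$\sum_{j=1}^n\frac1{j!\,(n)_j}\sum_{y,y'}f^{(j)}(q_y)f^{(j)}(q_{y'})\,(\Sigma_{yy'})^j.$$

By diagonal dominance, $0\preceq\Sigma\preceq2\,\mathrm{diag}(q_y(1-q_y))$. By the Schur product theorem, the same ordering holds for entrywise powers. Also $(n)_j\ge(n/e)^j$ and $2e\le6$. So the variance is at most

$$\sum_y\sum_{j\ge1}\frac{f^{(j)}(q_y)^2}{j!}\Big(\frac{6q_y(1-q_y)}n\Big)^j.$$

Since $\mathbb E\,\xi^i\bar\xi^j=\mathbf 1\{i=j\}\,j!\,(6/n)^j$, the inner sum equals $\mathbb E|f(z_y)-f(q_y)|^2$. Adding the term $j=0$ turns it into $\mathbb E|f(z_y)|^2$. ∎

**Proof of Proposition 2.** The shifted scale $t'$ has two properties:

$$a(t)\le Ca(t'),\qquad w(n,t')\,\frac{e^{108t/n}}{K_t}\le e.\tag{8}$$

The first follows from (2) when $t\ge K$. When $u=K/t>1$, use $K/t'\ge\sqrt u/216$ and $\log(1+\sqrt u)\ge\frac12\log(1+u)$. The second is immediate for $n>108t$. For $n\le108t$ it follows from $Ke^{-t'/n}\le K_te^{-108t/n}$.

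Define $m_D=\mathbb E_\pi\sum_y\bar q_y\beta_D(q_y)$. Since $\sum_y\bar q_y=2$, we have $\sum_{D,y}\bar q_y\beta_D(q_y)\le8$ for every $q$, and so $\sum_Dm_D\le8$.

*Bias.* By Lemma 3, $H(q)=c_K+\sum_D\sum_yf_D(q_y)$, and (5) is unbiased for the kept pieces. If $D\notin\mathcal D$, then $a(t')/2<a(t')-s\sqrt{M(t')}\le b(s)$. By (3) and (8), the bias is at most

$$C\sum_{D\notin\mathcal D}a(t)\,m_D\le Cb(s).$$

*Variance.* Put $\lambda_{xD}=w(n_x,t')/M(t')$ and $f^x=\sum_{D\in\mathcal D}\lambda_{xD}f_D$. Up to a constant, the estimator is the sum of the independent terms $T_x=\sum_yU_{n_x}f^x(k_{xy})$.

Given $q_x=q$, the mean of $T_x$ is $\sum_yf^x(q_y)$. By (3) and Cauchy–Schwarz over the pairs $(D,y)$,

$$\mathbb E_\pi\Big(\sum_yf^x(q_y)\Big)^2\le C\sum_{D\in\mathcal D}\lambda_{xD}^2\,a(t)^2\,m_D.$$

For the Gaussian of Lemma 4, the inequality $6D|\xi|\le n|\xi|^2/12+108t/n$ gives $\mathbb Ee^{6D|\xi|}\le2e^{108t/n}$. By Lemma 4, (4) and Cauchy–Schwarz over $D$ with weights $\beta_D(q_y)$,

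$$\mathbb E_\pi\mathrm{Var}(T_x\mid q_x)\le C\sum_{D\in\mathcal D}\lambda_{xD}^2\,a(t)^2\,\frac{e^{108t/n_x}}{K_t}\,m_D.$$

By (8), $\lambda_{xD}(1+e^{108t/n_x}/K_t)\le4/M(t')$. Also $\sum_x\lambda_{xD}=1$. Adding the two displays and summing over $x$,

$$\mathrm{Var}\,\hat{\mathcal H}_s\le C\sum_{D\in\mathcal D}\frac{a(t')^2}{M(t')}\,m_D\le Cs^2\sum_Dm_D\le Cs^2.$$

*The last claim.* Let $s=\rho(\delta)/\delta$. If $\sqrt{M(t)}\ge\delta$, then $a(t)\le s\sqrt{M(t)}$. Otherwise $a(t)\le\rho(\delta)$. So $b(s)\le\rho(\delta)$. ∎

### A.3 Sections 4.1, 4.4 and 4.5

**Proof of Theorem 1.** (1) The upper bound is Proposition 2 with $s=\rho(1)$. The lower bound is Proposition 1(2) with $\delta=1$, together with (F4). The two expressions for the rate differ by a factor of at most $\sqrt2$.

(2) Sort the levels by size and deal them in rotation into $m=\lceil8\log(1/\alpha)\rceil$ parts. Since $w(\cdot,t)$ is monotone with values in $[0,1]$, every part has $M_i(t)\ge M(t)/m-1$. By part 1, which is trivial for an empty part, each part gives an estimator with root mean square error at most $C\rho(\sqrt m)$.

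Each of these estimators is within twice that bound with probability at least $3/4$. By Hoeffding's inequality, their median is so with probability at least $1-e^{-m/8}\ge1-\alpha$. Finally $\rho(\sqrt m)\le3\rho(\sqrt{\log(1/\alpha)})$.

Conversely, apply Proposition 1(2) with $\delta^2=\log(1/\alpha)$. A valid interval shorter than the entropy gap would give a test whose errors sum to at most $2\alpha$. By (F4) they sum to at least $\frac12\alpha^{1/4}$, which exceeds $2\alpha$.

(3) The first labels of the $F$ levels are i.i.d. from $\mathbb E_\pi q$. Estimate its entropy at the rate (1) and subtract (5). The term $\log K/\sqrt F$ is absorbed by (2).

The priors of Proposition 1 have the same mean, so the lower bounds for $\mathcal H$ also hold for $I$. If $\pi$ sits on the vertices of the simplex, then $I=H(\mathbb E_\pi q)$ and the data amount to $F$ draws. Thus (1) is a lower bound too.

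For $K=2$ the term $1/F$ is at most $C\rho(1)$, and for bounded $F$ a constant estimator has error at most $C\rho(1)$. So part 1 holds for $I$ for every profile, and the proof of part 2 applies unchanged. ∎

**Proof of Corollary 1.** Let $t_0=n\min\{n,\log KF\}$. Then $M(2t_0)\le1$, which with (2) gives the lower bound.

For the upper bound, scales $t>t_0/2$ contribute at most $2a(t_0)$, and scales with $w(n,t)=1$ contribute at most $a(1)/\sqrt F$. Any other scale satisfies $n\log2\le t\le\frac n2\log KF$ and $t\le n^2$. There $M(t)\ge\sqrt{KF}$ and, by (2), $a(t)\le C\log(KF)\,a(t_0)$. Its contribution is at most $Ca(t_0)$. ∎

**Proof of Corollary 2.** Let $T=L\log K\ge K$ and $t\ge\sqrt K$. Levels of size at least $\max\{\sqrt t,t/\log K\}\asymp t/\log K$ have weight one. So $1+M(t)\gtrsim(T/t)^\gamma$.

For $j\ge0$, at most $(j+1)^\gamma(T/t)^\gamma$ levels have $j\log K<t/n_x\le(j+1)\log K$. Each of them has weight at most $2^{1-j}$. Summing over $j$ gives $1+M(t)\asymp1+(T/t)^\gamma$.

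It remains to maximise $a(t)\min\{1,(t/T)^{\gamma/2}\}$. Up to constants, the maximum is at $t=K$ if $\gamma\le2$ and at $t=T$ otherwise. ∎

**Proof of Proposition 3.** Let $\mathcal D_x=\{D:w(n_x,t')=1\}$ be the scales that level $x$ resolves alone. Put

$$T_x=c_K+\sum_{D\in\mathcal D_x}\sum_yU_{n_x}f_D(k_{xy}),\qquad\Delta_x=H(q_x)-T_x.$$

The mean of $\sum_x(n_x/N)\Delta_x$ is $\sum_D\vartheta_D\,\mathbb E_\pi\sum_yf_D(q_y)$, with known $\vartheta_D\in[0,1]$. The polynomials $\vartheta_Df_D$ satisfy (3) and (4), so the proof of Proposition 2 estimates this mean with error $C\rho(1)$. Let $\tilde H$ be that estimate plus $\sum_x(n_x/N)T_x$.

It suffices to prove that $\mathbb E\Delta_x^2\le CK/(n\log K)$, where $n=n_x$. The variance of $\sum_x(n_x/N)\Delta_x$ is then at most $CK/(N\log K)$. This is at most $C\rho(1)^2$ by Theorem 1 and Theorem 3(1), whose proofs do not use this proposition.

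Every omitted scale has $t'>\min\{n^2,n\log K\}$. By (3) and (8), the mean of $\Delta_x$ given $q_x$ is at most $Ca(\min\{n^2,n\log K\})$ in absolute value. Its square is at most $CK/(n\log K)$. For $n\ge\log K$ this follows from (2), and otherwise from $a(1)^2\le CK/\log^2K$.

For the conditional variance, apply the Schwarz lemma in $\xi$ on the disc $|\xi|\le1/D$. It shows that $f_D(z)-f_D(v)$ satisfies (4) with an extra factor $C\min\{1,D|\xi|\}$. Lemma 4 and Cauchy–Schwarz, as before, give

$$\mathrm{Var}(T_x\mid q_x)\le C\max_{D\in\mathcal D_x}a(t)^2\min\Big\{1,\frac tn\Big\}\frac{e^{108t/n}}{K_t}\le\frac Cn\sup_D\frac{t\,a(t)^2}{\log K_t}.$$

The second step is direct if $108t/n\le\frac12\log K_t$, and follows from (8) otherwise. The last supremum is at most $CK/\log K$. For $t\ge\sqrt K$ use $ta(t)^2\le K$, and for smaller $t$ use $ta(t)^2\le\sqrt K\,a(1)^2$. ∎

### A.4 Section 5

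**Proof of Theorem 2.** For the lower bound, apply Proposition 1(2) in each group with its own $\delta_g$. The divergences add up to at most $1/4$, and the weighted gaps to at least $c\sum_g\omega_g\rho_g(\delta_g)$. Now use (F4).

For the upper bound, use (5) in group $g$ with parameter $s_g$ and take the weighted sum. By Proposition 2 and independence, the error is at most

$$C\Big(\sum_g\omega_gb_g(s_g)+\big(\textstyle\sum_g\omega_g^2s_g^2\big)^{1/2}\Big).$$

Let $\Gamma=\{\delta:\|\delta\|_2\le1,\ \min_g\delta_g\ge1/(2\sqrt G)\}$. This compact convex set contains the average of any nonnegative unit vector and the constant unit vector. So the error is at most

$$2C\max_{\delta\in\Gamma}\sum_g\omega_g\big(b_g(s_g)+s_g\delta_g\big).$$

The sum is continuous and convex in $s\in[0,\infty)^G$, and affine in $\delta$. By the minimax theorem, the infimum over $s$ can be moved inside the maximum. For fixed $\delta$, the choice $s_g=\rho_g(\delta_g)/\delta_g$ bounds the sum by $2\sum_g\omega_g\rho_g(\delta_g)$. ∎

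**Proof of Corollary 3.** Give each level its own group, and let $t_x=n_x\min\{n_x,\log KF\}$. Since $w(n_x,2t_x)\le1/F$, Theorem 2 with $\delta_x=F^{-1/2}$ gives the lower bound $cB$ for $\sum_x\omega_x\mathbb E_{\pi_x}H$. The realised sum differs from this by at most $\|\omega\|_2\log K$ in root mean square, which proves the first inequality.

For the second, apply Proposition 2 to each level, with a point-mass prior and $s=F^\varepsilon a(1)$. For $t\le2\varepsilon t_x$ we have $w(n_x,t)\ge F^{-2\varepsilon}$. Hence $b_x(s)\le a(2\varepsilon t_x)\le a(t_x)/(2\varepsilon)$. Add the biases and the variances. ∎

### A.5 Section 6

**Proof of Theorem 3.** (1) Take $\pi_\pm$ from the proof of Proposition 1 with $t=K$. Their gap, in both $\mathcal H$ and $I$, is at least $c\zeta$. Let $n_0=\lfloor K/(2\log K)\rfloor\ge1$, so that $w(n_0,K)\le1/K$.

We give the analyst extra information. When a level is opened, its first $n_0$ labels are shown. If label $n_0+1$ is requested, we also reveal whether the level came from $\nu_0$ or from $\nu_1$. After that, its labels have the same conditional law under $\pi_+$ and $\pi_-$.

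There are at most $N$ openings. By (6), each adds at most $24\zeta^2/K$ to the divergence. There are at most $N/n_0$ revelations. At each one, the conditional log-odds of the component differ between the two priors by $2\log\frac{1+\zeta}{1-\zeta}\le5\zeta$, which adds at most $(5\zeta)^2/8$.

By the chain rule, the total divergence is at most $C\zeta^2N\log K/K$. Choose $\zeta=c\min\{1,\sqrt{K/(N\log K)}\}$ and apply (F4).

(2) For each $t=2^j\sqrt K\le2K/\varepsilon$ with $j\ge0$, use $\lceil a(t)^2/\varepsilon^2\rceil$ levels of size $\lceil\max\{\sqrt t,t/\log K\}\rceil\lesssim t/\log K$. These levels have weight one at every scale up to $t$.

By (2), $M(t)\ge a(t)^2/(4\varepsilon^2)$ for all $t\in[\sqrt K,K/\varepsilon]$. For larger $t$ we have $a(t)\le\varepsilon$. Hence $\rho(1)\le4\varepsilon$. Since $a(t)\ge\varepsilon/3$ on the grid, the number of rows is at most

$$\frac C{\varepsilon^2\log K}\sum_jt\,a(t)^2\le\frac{CK}{\varepsilon^2\log K},$$

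because the terms decay geometrically on both sides of $t=K$. For $I$, add $CK/(\varepsilon\log K)$ singletons and use Theorem 1(3). Rescale $\varepsilon$ by a constant.

(3) By Corollary 1, for small $\varepsilon$ the conditions $F\gtrsim\log^2K/\varepsilon^2$ and $n\min\{n,\log KF\}\gtrsim K/\varepsilon$ are necessary, and with larger constants they are sufficient. They force $nF\gtrsim(K/\varepsilon)\,F/\log(KF)$, which increases in $F\ge2$. The smallest admissible $F$ has $\log KF\asymp\log(K/\varepsilon)$. Together with $n\asymp K/(\varepsilon\log(K/\varepsilon))$, it meets both conditions and gives the stated order. ∎
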